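# A Horizon-Uniform Optimality Gap for Age-Difference Scheduling in Multi-Source, Multi-Channel Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ sources with independent Bernoulli arrivals and buffers of size one. They share $d<N$ channels, and every transmission succeeds with probability $p$. The age-difference policy schedules the sources with the largest differences between the Age of Information (AoI) at the destination and at the source; we break ties by index. Singhal, Kavitha and Shankar showed that its total AoI over $T$ slots is within $O(p^2)$ of the optimum, with constants that grow exponentially in $T$.

We prove that its expected excess sum-AoI in slot $t+1$ is at most $\mu\min\{d(d+1)p^2\binom t2,\ pdt,\ N\}$. Here $\mu$ is at most the largest initial source age plus twice the largest stationary mean source age. The policy is therefore within a factor $1+2pd\mu/N$ of optimal for every horizon and every $p$. For identical sources, fixed $d$, small $p$ and large $N$ and $T$, a suitable initial state attains the additive bound up to a factor arbitrarily close to one. We also show that the long-run average AoI of the policy is at most $1.96$ times the optimum for all arrival rates and all $p$, $d$, $N$. The earlier published factor was $4$.

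## I. Introduction

A monitor that tracks many sources over a few unreliable channels must decide, in each slot, whom to listen to. Its performance is commonly measured by the age of information (AoI), the time since the generation of the newest packet it holds. When packets arrive at random, a source that is badly out of date at the monitor may have only a stale packet to offer. The scheduler thus has two ages to weigh for each source.

The simplest rule that uses both ages is to schedule the sources for which a delivery would reduce the AoI the most. This rule needs no knowledge of the arrival rates or of the channel quality. We ask how much it loses against an optimal scheduler.

**Related work:** The rule appears as the maximum age difference policy in Beytur and Uysal-Biyikoglu [2]. Our starting point is the theorem of Singhal, Kavitha and Shankar [1]. They bound its optimality gap over $T$ slots by
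$$p\,p_d\,(D_1\|x\|_\infty+D_2),\qquad p_d=1-(1-p)^d,$$
where $\|x\|_\infty$ is one plus the largest initial AoI. Their recursion for $D_1$ and $D_2$ multiplies them by at least $1+p_d$ in each slot. The bound therefore says little once the horizon contains many deliveries.

For arrivals that are synchronised across sources, serving the oldest sources is exactly optimal. Kadota et al. [3] prove this for one channel, and Sun and Kompella [4] for several. Their sample-path arguments use the fact that a source just served becomes the freshest one. This fails under independent arrivals.

For independent Bernoulli arrivals and one channel, Kadota and Modiano [5] prove that a Max-Weight policy is within a factor $4$ of the long-run optimum. With equal weights and equal success probabilities, that policy is the age-difference rule. Zhao and Kadota [6] obtain the factor $4$ for several channels. Both papers also cover unequal weights and unequal success probabilities, which we do not.

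Jiang et al. [7] show that round robin on one reliable channel is asymptotically optimal for many sources. They compare it with a system in which packets are always fresh, and we use the same kind of benchmark. The added difficulty here is that the age-difference rule looks at the arrivals before it chooses, and may serve some sources repeatedly while it passes over others.

**Contributions:** For the model of [1], with ties broken by index, we prove the following.

(a) The gap is quadratic in $p$ for short horizons and stays bounded per slot for long ones. It holds slot by slot, even against schedulers that know all arrivals in advance. It gives a relative error of at most $2pd\mu/N$ for every horizon (Theorem 1).

(b) The long-run approximation ratio is at most $1.96$ (Theorem 2).

(c) For fixed $d$, the short-horizon order $p^2T^3$ cannot be improved. For identical sources, small $p$ and large $N,T$, the leading constant of our bound cannot be improved either (Theorem 3).

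The main tool is a pathwise comparison of the policy with a *sweep* that handles each source once. The sweep has a monotonicity property that lets us apply Harris' correlation inequality [8].

## II. Problem Definition

There are $N$ sources and $d$ channels. We assume $N>d$, since otherwise there is nothing to decide. In each slot, source $n$ receives a packet with probability $q_n\in(0,1]$, and this packet replaces any stored one. Each transmission succeeds with probability $p\in(0,1]$. All these events are independent.

**Ages:** Let $H_n(t)$ be the AoI of source $n$ at the destination at the start of slot $t$. Let $G_n(t)$ be the age of the newest packet generated at source $n$, whether or not it has been delivered. Put
$$Z_n(t)=H_n(t)-G_n(t)\ge0 .$$
The buffer is empty exactly when $Z_n(t)=0$. So the symbol $\psi$, used in [1] for an empty buffer, corresponds here to $G_n=H_n$. We write
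$$\rho_n=1-q_n,\qquad m_n=\rho_n/q_n,\qquad m=\max_n m_n .$$
Thus $m_n$ is the stationary mean of $G_n$.

**Objective:** The aim is to minimise the expected sum of $H_n(t)$ over all sources and over the slots $1,\dots,T$.

## III. MDP Formulation

**States:** The state is $(\mathbf G(t),\mathbf H(t))$. The initial state $x=(\mathbf g,\mathbf h)$ has integer entries with $0\le g_n\le h_n$ and $h_n\ge1$. Put $\gamma=\max_n g_n$.

**Actions:** In slot $t$ a policy selects a set $A(t)$ of exactly $d$ sources. Selecting an empty source has no effect, so this includes all the actions of [1]. Idling cannot help. Indeed, a work-conserving policy can simulate an idling one, fill the unused channels and ignore the extra deliveries, and then no age is larger.

**Transition probabilities:** Let $W(t)\subseteq A(t)$ be the set of successes. Then
$$H_n(t+1)=\begin{cases}G_n(t)+1,& n\in W(t),\\ H_n(t)+1,&\text{otherwise,}\end{cases}\qquad 
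G_n(t+1)=\begin{cases}0,&\text{if a packet arrives in slot }t,\\ G_n(t)+1,&\text{otherwise.}\end{cases}$$
The process $\mathbf G$ does not depend on the policy. The *counts* $B(t)=|W(t)|$ are i.i.d. $\mathrm{Bin}(d,p)$ and independent of the arrivals. Given $A(t)$ and $B(t)$, the set $W(t)$ is a uniformly chosen $B(t)$-subset of $A(t)$. We run all policies with the same arrivals and the same counts.

**Cost:** Put
$$C^\pi(t)=\mathbb E^\pi\sum_nH_n(t),\qquad V^\pi=\sum_{t=1}^TC^\pi(t).$$
Let $V^*$ be the minimum of $V^\pi$ over causal policies, which may be randomised and history dependent. This is the value of the MDP [9]. Define
$$Y^\pi(u)=\sum_nH_n(u)-\sum_{n\in A(u)}Z_n(u)=\sum_{n\notin A(u)}H_n(u)+\sum_{n\in A(u)}G_n(u).$$
Each selected source succeeds with probability $p$, so
$$C^\pi(u+1)=N+(1-p)\,C^\pi(u)+p\,\mathbb E\,Y^\pi(u).\tag{1}$$
This identity also holds for a policy that knows all arrivals in advance, provided it does not know the outcomes of present or future transmissions. We call such a policy *clairvoyant*. Causal policies are a special case.

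## IV. Near Optimal Policy

The policy $\Delta$ selects the $d$ sources with the largest $Z_n(t)$, breaking ties in favour of smaller indices. Define
$$\mu=\gamma+\min\Big\{T,\ \ 2m,\ \ m+\sqrt{d(m+1)^3/N}\Big\}.\tag{2}$$
Our main result is the following. All proofs are in the Appendix.

**Theorem 1.** *For all $N>d$, $p$, $(q_n)$, $T$ and $x$, every clairvoyant policy $\pi$, and $1\le t<T$,*
$$C^\Delta(t+1)-C^\pi(t+1)\le\mu\,\min\Big\{d(d+1)p^2\binom t2,\ \ pdt,\ \ N\Big\}.\tag{3}$$
*In particular,*
$$V^\Delta-V^*\le\mu\,\min\Big\{d(d+1)p^2\binom T3,\ \ pd\binom T2,\ \ NT\Big\}.\tag{4}$$
*Moreover,*
$$V^\Delta\le\Big(1+\frac{2pd\mu}{N}\Big)V^*.\tag{5}$$

**Remarks:**

(i) Since $\mu\le\|x\|_\infty+T$ and $p\le p_d$, the first term of (4) gives the theorem of [1] with polynomial constants in place of exponential ones. This does not depend on how ties are broken: the proof shows that Theorem 1 holds for every tie rule with $\mu=\gamma+T$.

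(ii) By (5), $\Delta$ is within a factor $1+\epsilon$ of optimal whenever $2pd(\gamma+2m)\le\epsilon N$. This condition does not involve $T$. It holds for small $p$, and also for every $p$ once $N$ is large enough relative to $d(\gamma+2m)$.

(iii) The initial AoI of a source that holds a packet does not enter the bound. Some dependence on $\gamma$ is unavoidable. Take $N=2$, $d=1$, $T=3$, $q_1=q_2=1$, $\mathbf g=(\gamma,0)$ and $\mathbf h=(2\gamma,\gamma)$. By (1), serving source 2 in the first slot beats $\Delta$ by $p^2\gamma$.

Bound (5) is weak when packets are rare, that is, when $m$ is comparable to $N/(pd)$ or larger. The next result covers that case too.

**Theorem 2.** *For all $N>d$, $p$, $(q_n)$ and every fixed initial state,*
$$\limsup_{T\to\infty}\ V^\Delta/V^*\le1.96 .$$

## V. Tightness of the Bound

We now show that the behaviour described by Theorem 1 actually occurs. Let
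$$\Lambda=\sum_{t=1}^{T-1}\min\{pdt,N\}.$$
By (3), $V^\Delta-V^*\le\mu\Lambda$.

**Theorem 3.**

(a) *For all $N>d$ and $T\ge3$, there are arrival rates and an initial state with $\mu\le2$ such that*
$$\liminf_{p\to0}\ \frac{V^\Delta-V^*}{p^2}\ge\frac14\binom T3 .$$

(b) *Fix $d\ge1$, $q\in(0,1)$ and $\epsilon>0$, and let $q_n=q$ for all $n$. There are an integer $L$ and a number $p_0>0$ with the following property. For each $p\le p_0$ there is $n_0$ such that, for all $N,T\ge n_0$ and the initial state $g_n=0$, $h_n=nL$,*
$$(1-\epsilon)\,m\Lambda\le V^\Delta-V^*\le(1+\epsilon)\,m\Lambda .$$

**Remarks:** Part (a) exploits the fixed tie rule. It matches the first term of (4) up to a factor depending only on $d$.

Part (b) places no restriction on the relative sizes of $N$ and $T$. It therefore shows that the second and third terms of (4) both have the best possible constant. It also shows that the constant $2$ in (5) is best possible. To see this, fix $N$ large and let $T\to\infty$. Then $\Lambda\sim NT$, while $\limsup V^*/T\le N^2/(2pd)+O(N)$ by (12) below. In particular, a relative guarantee that holds uniformly in $N$ and $T$ can be no better than linear in $p$.

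## VI. Conclusion

The age-difference policy loses at most $\gamma+2m$ per source and per slot in expectation, whatever the horizon. Its loss grows first like $p^2t^2$, then like $pt$, and then saturates. For fixed $d$, each of these three orders occurs. We do not claim that the dependence on $d$ in the first regime is optimal, nor that the ratio $1.96$ is tight. Extending the sweep argument to unequal weights or unequal success probabilities is left open.

## Appendix

Let $S_j=B(1)+\dots+B(j)$, and let $K_u=S_{u-1}$ be the number of successes before slot $u$. Put $\nu_j=\min\{i:S_i\ge j\}$. Wald's identity gives
$$j\le pd\,\mathbb E\nu_j\le j+d-1.\tag{6}$$

Let $\mathcal M(u)$ be the multiset containing the $N$ numbers $h_n+u-1$, together with one number $u-\tau$ for each success in a slot $\tau<u$. Let $I_j(u)$ be the sum of its $j$ smallest elements. This benchmark depends only on $x$ and the counts.

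### Proof of Theorem 1

Fix $u<T$. Condition on $B(1),\dots,B(u-1)$, and write $\mathbb E_B$ for the conditional expectation. We first show that
$$\mathbb E_B\big[Y^\Delta(u)-Y^\pi(u)\big]\le\mu\,\min\{K_u+d,N\}\,\mathbf 1\{K_u\ge1\}.\tag{7}$$
If $K_u=0$, both policies are in the same state in slot $u$, and $\Delta$ minimises $Y(u)$. So assume $K_u\ge1$.

**The sweep:** Let $k=\min\{K_u,N-d\}$. Let $\tau_1\le\dots\le\tau_k$ be the slots of the last $k$ successes before $u$, listed with multiplicity. Put $b(t)=\#\{i:\tau_i=t\}$ for $t<u$, and $b(u)=d$. There are two cases.

- *Short history*, $K_u\le N-d$. Put $t_0=1$, and let $R_0$ be a set of $k+d$ sources with the largest initial ages $h_n$.
- *Long history*, $K_u>N-d$. Put $t_0=\tau_1$, and let $R_0$ be the set of all sources.

In both cases $|R_0|=k+d=\sum_{t=t_0}^ub(t)$, and $b(t)=B(t)$ for $t_0<t<u$. Also $b(t_0)\le B(t_0)$, with equality for a short history. Since $u-\tau<h_n+u-1$ for all $\tau\ge1$ and all $n$,
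$$I_{N-d}(u)=\sum_{i=1}^k(u-\tau_i)+\sum_{n\notin R_0}(h_n+u-1).\tag{8}$$

Run $\Delta$. Alongside it, maintain a set $R(t)$ of *remaining* sources, starting from $R(t_0)=R_0$. In each slot $t=t_0,\dots,u$, do the following.

1. Let $Q(t)$ consist of the $d$ members of $R(t)$ with the largest $Z_n(t)$, with ties broken as in $\Delta$. Then $A(t)\cap R(t)\subseteq Q(t)$.
2. Let $\phi_t:A(t)\to Q(t)$ be the bijection that is the identity on $A(t)\cap Q(t)$ and preserves the order of indices elsewhere. No source outside $A(t)$ has a larger difference than a source in $A(t)$. Hence $Z_{\phi_t(n)}(t)\le Z_n(t)$.
3. Let $W'(t)=W(t)$ for $t_0<t<u$, and $W'(u)=A(u)$. Let $W'(t_0)$ consist of the $b(t_0)$ smallest indices in $W(t_0)$. *Retire* the sources in $\phi_t(W'(t))$, that is, remove them from $R(t)$.

We have $|R(t)|\ge d$ throughout, and every $n\in R_0$ is retired in exactly one slot $\sigma_n\le u$. A remaining source that succeeds in a slot $t$ with $t_0<t<u$ is retired in that slot.

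**Bounding the ages at retirement:** By Lemmas 1 and 2 below,
$$Y^\Delta(u)-Y^\pi(u)\le\sum_{n\in R_0}G_n(\sigma_n).$$
To prove (7), it suffices to bound the conditional mean of this sum by $\mu(k+d)$.

Each term is at most $\gamma+T$. This bound holds for any tie rule, provided $Q(t)$ is chosen to contain $A(t)\cap R(t)$, which justifies Remark (i). For the other two choices in (2), we use Lemma 3:
$$\mathbb E_B\,G_n(\sigma_n)\le m_n+\mathbb E_B\big[\rho_n^{\sigma_n-t_0}\big(G_n(t_0)-m_n\big)\big],\tag{9}$$
with the convention $0^0=1$. For a short history $G_n(t_0)=g_n$, so the right side is at most $\max\{g_n,m_n\}\le\gamma+m$.

For a long history, extend the arrival sequences to all integer slots. Let $\Gamma_n$ be the number of consecutive slots without an arrival at source $n$ immediately before slot $t_0$. Given the counts, $\mathbb P(\Gamma_n\ge j)=\rho_n^j$. So $\Gamma_n$ has mean $m_n$ and variance $m_n(m_n+1)$. Moreover,
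$$G_n(t_0)\le\Gamma_n+g_n\mathbf 1\{\Gamma_n\ge t_0-1\}.\tag{10}$$
Therefore
$$\mathbb E_B\sum_nG_n(\sigma_n)\le N(\gamma+m)+\mathbb E_B\sum_n\rho_n^{\sigma_n-t_0}(\Gamma_n-m_n)^+ .$$
The last term is at most $\sum_n\mathbb E\Gamma_n\le Nm$.

It also has a second bound. At most $d$ sources retire in each slot, so
$$\sum_n\rho_n^{2(\sigma_n-t_0)}\le d\sum_{j\ge0}\Big(\frac m{m+1}\Big)^j=d(m+1).$$
By Cauchy–Schwarz, the last term is then at most
$$\sqrt{d(m+1)}\,\sqrt{N(m+1)^2}=N\sqrt{d(m+1)^3/N}.$$
Since $k+d=N$ for a long history, (7) follows.

**Summing over slots:** We have $\mathbb EK_u=pd(u-1)$ and $(K_u+d)\mathbf 1\{K_u\ge1\}\le(d+1)K_u$. Put $D(u)=C^\Delta(u)-C^\pi(u)$, so that $D(1)=0$. By (1) and (7),
$$D(u+1)\le(1-p)D(u)+p\mu\min\{d(d+1)p(u-1),\ pd(u-1)+d,\ N\}.$$
Induction on $u$, applied to each term of the minimum separately, gives (3). Summing over $t$ gives (4).

For (5), let $0\le a\le t$. If $H_n(t+1)\le a$, then source $n$ had a success in the preceding $a$ slots. So the expected number of sources with $H_n(t+1)>a$ is at least $(N-pda)^+$, and
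$$C^\pi(t+1)\ge\sum_{a=0}^t(N-pda)^+\ge\frac N{2pd}\min\{pdt,N\}.$$
Together with (3), this gives $C^\Delta(t+1)\le(1+2pd\mu/N)\,C^\pi(t+1)$. Summing over $t$ proves (5). ∎

**Lemma 1.** *Under every policy, $Y^\pi(u)\ge I_{N-d}(u)$.*

**Proof:** If source $n$ has had no success, then $H_n(u)=h_n+u-1$. If its last success was in slot $\tau$, then $H_n(u)=u-\tau+G_n(\tau)\ge u-\tau$. So the ages of different sources dominate different elements of $\mathcal M(u)$. Finally, $Y^\pi(u)$ is at least a sum of $N-d$ of these ages. ∎

**Lemma 2.** *If $K_u\ge1$, then on every sample path*
$$Y^\Delta(u)\le I_{N-d}(u)+\sum_{n\in R_0}G_n(\sigma_n).$$

**Proof:** Let $E=W(t_0)\setminus W'(t_0)$. In each slot, the sum of the ages increases by $N$ and decreases by the differences $Z_n$ of the successful sources. Hence
$$Y^\Delta(u)=\sum_n\big(H_n(t_0)+u-t_0\big)-\sum_{n\in E}Z_n(t_0)-\sum_{t=t_0}^u\ \sum_{n\in W'(t)}Z_n(t).$$
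By step 2 of the sweep, the double sum is at least $\sum_{n\in R_0}Z_n(\sigma_n)$.

The set $E$ can be nonempty only for a long history. In that case $E\subseteq R_0$ and $\phi_{t_0}$ is the identity, so no member of $E$ retires in slot $t_0$. Apart from the successes in $E$, no source of $R_0$ succeeds in a slot $t$ with $t_0\le t<\sigma_n$. So, for $n\in R_0$,
$$Z_n(\sigma_n)=H_n(t_0)+\sigma_n-t_0-Z_n(t_0)\mathbf 1\{n\in E\}-G_n(\sigma_n).$$
After substitution, the terms involving $E$ cancel, and
$$Y^\Delta(u)\le\sum_{n\notin R_0}\big(H_n(t_0)+u-t_0\big)+\sum_{n\in R_0}\big(u-\sigma_n+G_n(\sigma_n)\big).$$
The first sum is empty unless $t_0=1$. Also $\sum_{n\in R_0}(u-\sigma_n)=\sum_i(u-\tau_i)$. The claim now follows from (8). ∎

**Lemma 3.** *Inequality (9) holds for every $n\in R_0$.*

**Proof:** Condition further on the states up to the start of slot $t_0$, and on the successes and retirements in slot $t_0$. This fixes $\mathbf G(t_0)$, $R(t_0+1)$ and the numbers $y_j=H_j(t_0+1)$. The arrivals in slots $t\ge t_0$ remain independent Bernoulli variables. If $\sigma_n=t_0$, the conditional form of (9) is an equality. So assume $n\in R(t_0+1)$.

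*The sweep is autonomous.* A source $j\in R(t)$ with $t>t_0$ has had no success in the slots $t_0+1,\dots,t-1$. Hence
$$Z_j(t)=y_j+(t-t_0-1)-G_j(t).$$
Given all arrivals and the past, $\phi_t(W'(t))$ is a uniformly chosen $b(t)$-subset of $Q(t)$. So, jointly with the arrivals, the sweep has the law of the following process. In each slot $t>t_0$, rank the remaining sources by $y_j-G_j(t)$, with ties broken by index, and retire a uniformly chosen $b(t)$-subset of the top $d$.

*A coupling adapted to source $n$.* Draw independent uniform $b(t)$-subsets $J(t)$ of $\{1,\dots,d\}$, independently of the arrivals. While $n$ remains, give the positions $1,\dots,d-1$ to the $d-1$ best remaining sources other than $n$, in order. Give position $d$ to the better of $n$ and the $d$-th best other source, or to $n$ if there is no such source. The sources placed in this way are exactly the top $d$. Retire those whose positions lie in $J(t)$. This realises the process above.

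Fix all the sets $J(t)$ and the arrivals at all other sources. Define a *reference run* for the slots before $u$ by deleting $n$ and filling the $d$ positions with the best remaining sources, in order. It is well defined, because in a slot $t<u$ with $b(t)\ge1$ at least $d$ other sources remain. It does not depend on the arrivals at $n$.

Until $n$ retires, the true run retires the same sources as the reference run. Indeed, the two placements can differ only at position $d$, and if $n$ holds that position and $d\in J(t)$, then $n$ retires.

It follows that $\sigma_n$ is the first slot $t\in(t_0,u)$ in which $d\in J(t)$ and $n$ outranks the $d$-th source of the reference run. If there is no such slot, then $\sigma_n=u$. So there are fixed thresholds $\theta(t)\in[-\infty,\infty)$ such that, for $t_0\le t<u$,
$$\mathbf 1\{\sigma_n>t\}=\prod_{s=t_0+1}^t\mathbf 1\{G_n(s)>\theta(s)\}.$$

*Correlation.* Harris' inequality [8] states that two nonincreasing functions of finitely many independent Bernoulli variables have nonnegative covariance. Both $G_n(t)$ and $\mathbf 1\{\sigma_n>t\}$ are nonincreasing in the arrival indicators of source $n$. Under the present conditioning, put
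$$\bar g(t)=\mathbb EG_n(t)=m_n+\rho_n^{t-t_0}\big(G_n(t_0)-m_n\big).$$
The one-step conditional drift of $G_n$ is $q_n(m_n-G_n(t))$, and $\sigma_n$ is a stopping time for the arrivals at $n$. Hence
$$\begin{aligned}\mathbb EG_n(\sigma_n)&=G_n(t_0)+\sum_{t=t_0}^{u-1}q_n\,\mathbb E\big[(m_n-G_n(t))\mathbf 1\{\sigma_n>t\}\big]\\
&\le G_n(t_0)+\sum_{t=t_0}^{u-1}q_n\big(m_n-\bar g(t)\big)\,\mathbb P(\sigma_n>t)=\mathbb E\,\bar g(\sigma_n).\end{aligned}$$
The last equality uses $q_n(m_n-\bar g(t))=\bar g(t+1)-\bar g(t)$. Averaging over the conditioning gives (9). ∎

### Proof of Theorem 2

Put $\beta_n=m_n+1/p$, and note that $\beta_n\ge1/q_n$.

**Upper bound:** Let $u\to\infty$. A short history has exponentially small probability and $Y^\Delta(u)=O(u)$, so its contribution to $\mathbb EY^\Delta(u)$ vanishes. For a long history, we count slots backwards from $u$ and use (6) and (8):
$$\mathbb E\big[I_{N-d}(u);\,K_u>N-d\big]\le\sum_{j=1}^{N-d}\mathbb E\nu_j\le\frac{N^2}{2pd}.$$
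With $j=\lceil m_n\rceil$, the memoryless property gives
$$\mathbb E(\Gamma_n-m_n)^+=j\rho_n^j\le je^{-q_nj}\le\frac1{e\,q_n}.$$
Since $t_0\to\infty$ in probability, the last term of (10) has vanishing mean. Lemmas 2 and 3 therefore give
$$\limsup_u\mathbb EY^\Delta(u)\le\frac{N^2}{2pd}+\sum_n\Big(m_n+\frac1{e\,q_n}\Big).\tag{11}$$
By (1), $\limsup_uC^\Delta(u)\le N/p+\limsup_u\mathbb EY^\Delta(u)$. Hence
$$\limsup_T\frac{V^\Delta}T\le\frac{N^2}{2pd}+\Big(1+\frac1e\Big)\sum_n\beta_n.\tag{12}$$

**Lower bound:** Take $\alpha=0.699$ and $2\lambda=(1-\alpha^2)(N/(pd))^2$. By Cauchy–Schwarz,
$$\sqrt{\beta_n^2+2\lambda}\ge\alpha\beta_n+(1-\alpha^2)\frac N{pd}.$$
Lemma 4 below then yields
$$\liminf_T\frac{V^*}T\ge(1-\alpha^2)\frac{N^2}{2pd}+\alpha\sum_n\beta_n .$$
Since $1.96(1-\alpha^2)>1$ and $1.96\,\alpha>1+1/e$, comparison with (12) proves the theorem. ∎

The next lemma is a Lagrangian relaxation in the manner of Whittle [10]. Single-source problems of this kind are studied in [11], [12]. We verify the bound we need directly.

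**Lemma 4.** *For every $\lambda\ge0$,*
$$\liminf_T\frac{V^*}T\ge\sum_n\sqrt{\beta_n^2+2\lambda}-\lambda pd .$$

**Proof:** Fix a source and drop its index. Let $\Theta=\sqrt{\beta^2+2\lambda}-\beta$, so that $\lambda=\beta\Theta+\Theta^2/2$. Define
$$\Psi(h,g)=\Big(\frac1p-1\Big)h+\frac{g+\min\{h-g,\Theta\}}q-\frac12\big((\Theta-h)^+\big)^2 .$$
Split a slot into two steps. First, a success changes $(h,g)$ to $(g,g)$. With $z=h-g$, this lowers $\Psi$ by at most $(1/p-1)(z-\Theta)^++\lambda$.

Second, the resulting state $(y,g)$ moves to $(y+1,0)$ with probability $q$, and to $(y+1,g+1)$ otherwise. The three terms of $\Psi$ change in expectation by, respectively,

- $1/p-1$;
- $\rho/q-g+\min\{y+1,\Theta\}-\min\{y-g,\Theta\}$;
- at least $(\Theta-y-1)^+$.

Adding the new age $y+1$ to these changes gives at least $\beta+\Theta+(y-g-\Theta)^+$.

Let $\xi(t)$ be the indicator of a success in slot $t$, and let $\Psi(t)=\Psi(H(t),G(t))$. For a causal policy, the two steps give
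$$\mathbb E\big[H(t+1)+\Psi(t+1)-\Psi(t)\big]\ge\beta+\Theta+\mathbb E\Big[\Big(1-\frac{\xi(t)}p\Big)(Z(t)-\Theta)^+\Big]-\lambda\,\mathbb E\xi(t).$$
The middle term is nonnegative, because a success has conditional probability at most $p$.

Apply this to an optimal policy for horizon $T$, and sum over $t<T$ and over the sources. The expected number of successes per slot is $pd$. It remains to show that the terminal term is $o(T)$.

We have $\Psi(T)\le\beta H(T)$ and $H(T)\le H(T-j)+j$. Averaging over $0\le j<\lceil\sqrt T\rceil$, and using $V^*\le V^\Delta=O(T)$, gives $\mathbb EH(T)=O(\sqrt T)$. ∎

### Proof of Theorem 3

**Part (a):** Let $q_{d+1}=1/2$, and $q_n=1$ for all other $n$. Let $\mathbf g=\mathbf 0$, let $h_n=T+1$ for $n\le d+1$, and let $h_n=1$ otherwise. Then $\mu\le2$. Until the first success, $\Delta$ selects $\{1,\dots,d\}$. Let $\pi$ agree with $\Delta$, except that until the first success it replaces source $d$ by source $d+1$ whenever $G_{d+1}=0$.

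If $K_u=0$, then $Y^\pi(u)=Y^\Delta(u)$. Suppose $K_u=1$, with the success in slot $\tau$. In slot $u$, each policy selects the $d$ sources among the first $d+1$ that it has not yet served. If $\pi$ served source $d+1$ in slot $\tau$, then $Y^\Delta(u)-Y^\pi(u)=G_{d+1}(u)$. Otherwise the difference is zero.

Now $\mathbb E[G_{d+1}(u)\mathbf 1\{G_{d+1}(\tau)=0\}]\ge1/4$, and $\mathbb P(K_u\ge2)=O(p^2)$. Thus
$$\mathbb E\big[Y^\Delta(u)-Y^\pi(u)\big]\ge\frac{p(u-1)}4-O(p^2).$$
By (1), $V^\Delta-V^\pi\ge\frac14p^2\binom T3-O(p^3)$.

**Part (b):** The upper bound follows from Theorem 1, since $\gamma=0$ and $\mu\le m+\sqrt{d(m+1)^3/N}$.

For the lower bound, put $\rho=1-q$ and $V_0=\sum_{t\le T}\mathbb EI_N(t)$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\min\{N,T\}\to\infty$ with $d,q,p,L$ fixed. We call $t-H_n(t)$ the *timestamp* of source $n$ in slot $t$.

**Step 1: $V^*\le V_0+O(T)$.** Consider the policy that selects, among the sources with $G_n(t)=0$, up to $d$ with the largest $H_n(t)$, and leaves any other channels idle. This is oldest-first scheduling without buffers, as in [12].

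For an integer $c\le T$, put $c'=\max\{c,1\}$. For $t\ge c'$, let $X_c(t)$ be the number of sources whose timestamp is less than $c$, and put $x_c=X_c(c')$. For $c\ge1$ we have $x_c=N$. Each positive value is taken by $x_c$ for at most $L$ integers $c\le0$.

Define
$$F_j(y)=\sum_{i=0}^j\mathbb E(y-S_i)^+,\qquad F_{-1}=0,\qquad F=F_\infty .$$
By (6), $F(y)\le y\,\mathbb E\nu_y\le y(y+d)/(pd)$. Counting ages level by level gives
$$\sum_nH_n(t)=\sum_{c\le t}X_c(t),\qquad I_N(t)=\sum_{c\le t}\Big(x_c-\sum_{s=c'}^{t-1}B(s)\Big)^+ .$$
In particular, $V_0=\sum_{c\le T}F_{T-c'}(x_c)$.

The sources counted by $X_c(t)$ have priority over the others, and a success removes a source from this count. Suppose $X_c(t)=y$. Except with probability at most $\eta(y)=\mathbb P(\mathrm{Bin}(y,q)<d)$, all $d$ channels serve counted sources. Since $F_j(y)=y+\mathbb EF_{j-1}((y-S_1)^+)$, telescoping gives
$$\sum_{t=c'}^T\mathbb EX_c(t)\le F_{T-c'}(x_c)+\sum_{t=c'}^T\mathbb E\big[\eta(X_c(t))F(X_c(t))\big].$$

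The process $X_c$ is nonincreasing, and it leaves any level $y\ge1$ with probability at least $pq$ per slot. It can visit level $y$ only if $y\le x_c\le y+dT$, which holds for at most $T+L(dT+1)$ values of $c$. So the error terms, summed over $c$, are at most
$$\frac{T+L(dT+1)}{pq}\sum_{y\ge1}\eta(y)F(y).$$
The series converges because $\eta$ decays exponentially, so this is $O(T)$. Since idling cannot help, Step 1 follows.

**Step 2: $\Delta$ pays for the ages of the packets it delivers.** Under $\Delta$, put
$$s(u)=\mathbb E\sum_{n\in A(u)}\min\{G_n(u),L\},\qquad \ell(u)=\mathbb E\min\{T-u,\nu_N\}.$$
We claim that
$$V^\Delta\ge V_0+p\sum_{u<T}\ell(u)s(u)-dL^2T.\tag{13}$$

Fix $t$, and let $\theta$ be the $N$-th smallest element of $\mathcal M(t)$. If $v\in\mathcal M(t)$ comes from a success of source $n$ in slot $u$, put $w_v=G_n(u)$. For the initial elements, put $w_v=0$. The ages $H_n(t)$ are the numbers $v+w_v$ for $N$ different elements $v$. Therefore
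$$\sum_nH_n(t)\ge N\theta-\sum_{v\in\mathcal M(t)}(\theta-v-w_v)^+=I_N(t)+\sum_{v\in\mathcal M(t)}\min\{w_v,(\theta-v)^+\}.$$
At most $dL$ successes have $\theta-L<v\le\theta$. So the last sum is at least $\sum_{v\le\theta}\min\{w_v,L\}-dL^2$.

A success in slot $u<t$ has $v\le\theta$ whenever fewer than $N$ successes occur in the slots $u+1,\dots,t-1$. This event is independent of the history through slot $u$, and its probabilities sum over $t\le T$ to $\ell(u)$. This proves (13).

**Step 3: for small $p$, the delivered packets have mean age close to $m$.** Let $O(u)$ be the set of $d$ sources with the largest $H_n(u)$, with ties broken by index. Call slot $u$ *quiet* if $u>2L$ and there is no success in the preceding $2L$ slots. Call it *regular* if, in addition, $G_n(u)<L$ for all $n\in O(u)$.

If $u$ is quiet, then $O(u)=O(u-L)$. The variables $\min\{G_n(u),L\}$ depend only on the arrivals in the slots $u-L,\dots,u-1$. They are therefore independent of $O(u-L)$ and of quietness, and they have mean $m_L=m(1-\rho^L)$. It follows that
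$$\mathbb P(u\text{ is not regular})\le2Lpd+d\rho^L\qquad(u>2L),$$
and that
$$s(u)\ge d\,m_L-Lf(u),\qquad f(u)=d\,\mathbb P(u\text{ is not regular})+\mathbb E\big[|A(u)\setminus O(u)|;\,u\text{ is regular}\big].\tag{14}$$

We bound $\sum_uf(u)$ by a counting argument. Keep one *record* for each initial timestamp $1-nL$, and one for the timestamp $u-G_n(u)$ created by each success before slot $T$. Call a record *bad* if it comes from a success that is not the only success of a regular slot. Put $\delta=(2L+1)pd+d\rho^L$. Since $\mathbb E[B(u);B(u)\ge2]\le(pd)^2$, the expected number of bad records is at most $pd(\delta T+2L)$.

The only success of a regular slot $u$ belongs either to $O(u)$ or to $A(u)\setminus O(u)$. If $u$ is regular and $n\in A(u)\setminus O(u)$, choose $j\in O(u)\setminus A(u)$. Then $Z_n\ge Z_j$ and $H_n\le H_j$, so in slot $u$
$$0\le H_j-H_n\le G_j-G_n<L.\tag{15}$$
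In particular $G_n(u)\le G_j(u)<L$. So every success in a regular slot $u$ creates a timestamp in $(u-L,u]$. Regular slots that contain successes are more than $2L$ apart. Hence the records that are not bad are pairwise at least $L$ apart.

Call a record *crowded* if another record lies at distance less than $L$ from it. A crowded record is either bad or within distance less than $L$ of a bad one. Each bad record is that close to at most two records that are not bad. So the number of crowded records is at most three times the number of bad ones.

By (15), in a regular slot the current record of every $n\in A(u)\setminus O(u)$ is crowded. That record is replaced with probability $p$, and each record is replaced at most once. Therefore
$$p\sum_{u<T}\mathbb E\big[|A(u)\setminus O(u)|;\,u\text{ is regular}\big]\le3pd(\delta T+2L),$$
and so
$$\sum_{u<T}f(u)\le4d(\delta T+2L).\tag{16}$$

**Step 4: combining the estimates.** By the strong law of large numbers and (6), $pd\,\nu_N/N\to1$ in $L^1$. For positive $a,b,\nu$,
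$$|\min\{a,\nu\}-\min\{a,b\}|\le\min\{a,b\}\,|\nu/b-1| .$$
Hence $\ell(u)=(1+o(1))\min\{T-u,N/(pd)\}$, uniformly in $u$. With $\kappa=\min\{T,N/(pd)\}$, this gives
$$pd\sum_{u<T}\ell(u)=(1+o(1))\Lambda,\qquad\max_u\ell(u)\le(1+o(1))\kappa .$$
Also $\Lambda\ge pd\,\kappa(T-1)/2$, because $\min\{t,N/(pd)\}\ge\kappa t/T$ for $t\le T$. In particular $T=o(\Lambda)$.

Step 1, together with (13), (14) and (16), now yields
$$V^\Delta-V^*\ge\big(m_L-8L\delta-o(1)\big)\Lambda .$$
Choose $L$ so that $(m+8Ld)\rho^L\le\epsilon m/3$. Then choose $p_0$ so that $8L(2L+1)p_0d\le\epsilon m/3$. For each $p\le p_0$, the right side is at least $(1-\epsilon)m\Lambda$ once $N$ and $T$ are large enough. ∎
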